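\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\pd}{\partial}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\vf}{\varphi}

\begin{document}

\title[Sharp concentration under finite cotype]{Sharp concentration on the Hamming cube for functions with values in spaces of finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $f$ map the Hamming cube to a Banach space of cotype $Q<\infty$ with constant $C$, and let the quadratic Rademacher average of its gradient be at most $1$ at every point. We show that $\|f-\bE f\|$ exceeds $18\,Q\log(eC)+t$ with probability at most $e^{-t^2/(2\sigma^2)}$, where $\sigma\le 1$ is the weak Lipschitz norm of $f$. The constant $1/2$ in the exponent is optimal. For every $Q\ge2$ and $C\ge1$, the shift is optimal in the class of all such spaces, up to a universal factor.
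\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

A real function on the Hamming cube with bounded gradient has Gaussian tails; see the books \cite{L}, \cite{BLM}. For vector valued functions the geometry of the target matters. Talagrand \cite{T} showed that Pisier's inequality \cite{P} cannot be dimension free in general, and Ivanisvili, van Handel and Volberg \cite{IVHV} proved that it is dimension free exactly in spaces of finite cotype. In these spaces Cordero-Erausquin and Eskenazis \cite{CE} obtained log-Sobolev inequalities, and Borichev and Volberg \cite{BV} obtained measure concentration. Related estimates under type assumptions are in \cite{Go}, \cite{FL}.

\medskip

We write $\Om_2^n=\{-1,1\}^n$ and give it the uniform probability $\mu$. Let $E$ be a real Banach space (complex spaces are regarded as real ones), and let $f:\Om_2^n\to E$. Put
$$
D_if(x)=\frac{f(x)-f(x_1,\dots,-x_i,\dots,x_n)}{2},\qquad \pd_i f(x)=x_iD_if(x)\,.
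$$
Note that $\pd_if$ does not depend on $x_i$. Throughout, $\delta_1,\delta_2,\dots$ are independent uniform signs. We use two Lipschitz norms, a strong one and a weak one:
\begin{align*}
P(f)&:=\max_x\Big(\bE_\delta\Big\|\sum_{i=1}^n\delta_iD_if(x)\Big\|^2\Big)^{1/2},\\
\sigma(f)&:=\max_x\sup_{\|\xi\|_{E^*}\le1}\Big(\sum_{i=1}^n\langle\xi,D_if(x)\rangle^2\Big)^{1/2}.
\end{align*}
Always $\sigma(f)\le P(f)$. As in \cite{IVHV}, the space $E$ has cotype $Q\in[2,\infty)$ with constant $C\ge1$ if all finite families $v_j\in E$ satisfy
\begin{equation}
\label{cotype}
\Big(\sum_j\|v_j\|^Q\Big)^{1/Q}\le C\Big(\bE\Big\|\sum_j\delta_jv_j\Big\|^Q\Big)^{1/Q}.
\end{equation}
The main theorem of \cite{BV} states that in such a space
\begin{equation}
\label{BV}
P(f)\le1\quad\Longrightarrow\quad \bE e^{\frac1{4e}\|f-\bE f\|^2}\le e^{c_0C^2Q^2}
\end{equation}
with a universal $c_0$. Whether $Q^2$ is needed is left open in Section 3.2 of \cite{BV}.

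\medskip

Below we replace $1/(4e)$ by any number smaller than $1/2$, we replace $C$ by $\log(eC)$, and we show that neither change can be pushed further. In particular, $Q^2$ is needed.

\section{Main ideas and results}
\label{idea}

We do not apply a log-Sobolev inequality to $\|f-\bE f\|$. Instead we write $f-\bE f$ as the integral of its derivative along the noise semigroup, as in \cite{IVHV}. The mean norm of this derivative under an arbitrary measure $\nu$ is then bounded by the entropy that $\nu$ loses between two times. This step uses a biased version of an inequality of Augeri \cite{A}. Finally we average over the two times, with a weight for which the entropy losses add up to exactly the entropy of $\nu$. Cotype is used only to estimate a remainder. From now on
$$
\La:=Q\log(eC)\,.
$$

\begin{thm}
\label{main}
Let $E$ have cotype $Q$ with constant $C$, and let $f:\Om_2^n\to E$ be nonconstant. Then for all $\la\ge0$ and $t\ge0$
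\begin{equation}
\label{laplace}
\log\bE e^{\la\|f-\bE f\|}\le 18\La P(f)\,\la+\frac{\sigma(f)^2\la^2}{2},
\end{equation}
\begin{equation}
\label{tail}
\bP\big\{\|f-\bE f\|\ge 18\La P(f)+t\big\}\le e^{-t^2/(2\sigma(f)^2)}.
\end{equation}
If $P(f)\le1$, then for every $0\le\tau<1/2$
\begin{equation}
\label{square}
\bE e^{\tau\|f-\bE f\|^2}\le\exp\Big(\frac{650\,\tau}{1-2\tau}\,Q^2\log^2(eC)\Big).
\end{equation}
\end{thm}

\begin{thm}
\label{sharp}
Let $Q\ge2$ and $C\ge1$.
\begin{enumerate}[\rm(a)]
\item Already for $E=\bR$, the quantity $\bE e^{\frac12|f-\bE f|^2}$ is not bounded uniformly in $n$ under the assumption $P(f)\le1$.
\item There are a finite dimensional space $E$ of cotype $Q$ with constant $C$, an integer $n$, and $f:\Om_2^n\to E$ such that $P(f)\le1$ and
$$
\|f(x)-\bE f\|\ge\frac{\La}{250},\qquad \forall x\in\Om_2^n\,.
$$
\item Suppose that $C\ge2$, $0<\sigma\le1/2$ and $\la>0$. Then
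$$
\sup\,\log\bE e^{\la\|f-\bE f\|}\ge\frac{\La}{1000}\,\la+\frac{\sigma^2\la^2}{2},
$$
where the supremum is over all $E$ of cotype $Q$ with constant $C$, all $n$, and all $f:\Om_2^n\to E$ with $P(f)\le1$ and $\sigma(f)\le\sigma$.
\end{enumerate}
\end{thm}

\begin{rem}
For each fixed $\tau\in(0,1/2)$, the largest value of $\log\bE e^{\tau\|f-\bE f\|^2}$ under the assumptions of \eqref{BV} is therefore of order $Q^2\log^2(eC)$. Part (b) with $C=1$ answers the question of \cite{BV} up to a universal factor. Part (c) says that, in its range of parameters, the two terms of \eqref{laplace} are needed simultaneously. We do not claim that the numbers $18$ and $650$, or the rate of blow-up in \eqref{square} as $\tau\to1/2$, are optimal.
\end{rem}

\begin{rem}
The arguments of \cite{CE} and \cite{BV} control the fluctuations of $g=\|f-\bE f\|$ through the one-sided gradient
$$
Mg=\Big(\sum_i(D_ig)_+^2\Big)^{1/2}\le\sigma(f)\,.
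$$
This bound gives $\bP\{g>\bE g+t\}\le e^{-t^2/(4\sigma(f)^2)}$, see \cite[Chapter 5]{BLM}. It cannot give a better constant than $1/4$. Indeed, the functions $g_n=\sqrt{2/n}\,\min(\sum_ix_i,n^{2/3})$ satisfy $\max Mg_n\to1$ and converge in law to a centered Gaussian variable of variance $2$.
\end{rem}

\begin{rem}
For \emph{linear} $f$, inequality \eqref{laplace} with a universal constant in place of $18\La$ follows from \cite[Proposition 2.4]{A}. The nonlinear estimates of \cite{A} involve the Rademacher width of the set of gradients at all points of the cube taken together. That width is not controlled by $P(f)$: for even $n$ and $f=n^{-1/2}\sum_{i\le n/2} x_{2i-1}x_{2i}$ it equals $\sqrt n$, while $P(f)=1$.
\end{rem}

\section{Combining entropy decay and Augeri's inequality}
\label{comb}

For $0\le s\le1$, let $\zeta_1(s),\dots,\zeta_n(s)$ be independent variables equal to $1$, $-1$, $0$ with probabilities $s/2$, $s/2$, $1-s$. Define
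$$
h_f(s):=\max_x\bE_\zeta\Big\|\sum_{i=1}^n\zeta_i(s)D_if(x)\Big\|,
$$
and put $h_f(s):=h_f(1)$ for $s>1$. By symmetry one may write $\pd_i$ for $D_i$ here. Deleting terms from a Rademacher sum does not increase its mean norm. Hence $h_f$ is nondecreasing, $h_f\le P(f)$, and $\|D_if(x)\|\le h_f(1)$. The last bound gives $h_f(s)\le ns\,h_f(1)$. We first prove a statement in which cotype plays no role.

\begin{thm}
\label{general}
For every Banach space $E$, every $f:\Om_2^n\to E$ and every $\la\ge0$,
$$
\log\bE e^{\la\|f-\bE f\|}\le\la W(f)+\frac{\sigma(f)^2\la^2}2,
$$
where
$$
W(f):=4\int_0^1h_f(s)\,\frac{ds}s+10\,h_f(1)\le(4\log n+14)P(f)\,.
$$
\end{thm}

\subsection{A linear estimate for biased bits}

The next proposition is a variant of \cite[Proposition 2.4]{A}, whose Gaussian prototype is in \cite{V}. What matters for us is that the sum on the right is sparse when the bits are very biased.

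\begin{prop}
\label{linear}
Let $0<\eps<1$, and let $\eta_1,\dots,\eta_n\in\{0,1\}$ be independent with mean $\eps$. Put $\psi(\theta)=\log(1-\eps+\eps e^\theta)$ and $s=\psi'(2)$, so that $s\le8\eps$. If $V\subset\bR^n$ is nonempty and bounded, and the functions $\theta_i:\bR\to[-2,2]$ are $2$-Lipschitz, then
$$
\log\bE\exp\Big(\sup_{a\in V}\sum_{i=1}^n\big[\eta_i\theta_i(a_i)-\psi(\theta_i(a_i))\big]\Big)\le4\,\bE\sup_{a\in V}\sum_{i=1}^n\zeta_i(s)a_i\,.
$$
\end{prop}

\begin{proof}
Let $L_1,\dots,L_n$ be independent with distribution function $\psi'$; this is a shifted logistic law. Put $c(z,L)=zL+(-L)_+$ and
$$
\vf_L(\theta):=\max_{z\in\{0,1\}}\big[z\theta-c(z,L)\big]=(\theta-L)_+-(-L)_+=\int_0^\theta\one_{\{L<r\}}\,dr\,.
$$
Then $\bE\vf_{L_i}(\theta)=\psi(\theta)$. So every $U:\{0,1\}\to\bR$ satisfies
$$
\log\bE e^{U(\eta_1)}=U(0)+\psi\big(U(1)-U(0)\big)=\bE\max_{z\in\{0,1\}}\big[U(z)-c(z,L_1)\big].
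$$
Given $U:\{0,1\}^n\to\bR$, apply this identity to one coordinate after another, and move the maxima inside the expectations. The result is
\begin{equation}
\label{perturb}
\log\bE e^{U(\eta)}\le\bE\max_{z\in\{0,1\}^n}\Big[U(z)-\sum_ic(z_i,L_i)\Big].
\end{equation}
This is the perturbation bound of Hazan and Jaakkola \cite{HJ}; compare \cite[Proposition 2.3]{A}.

Take $U(z)=\sup_{a\in V}\sum_i[z_i\theta_i(a_i)-\psi(\theta_i(a_i))]$, and write $\gamma_i=\vf_{L_i}\circ\theta_i$. We maximize in $z$ first and then symmetrize. The right hand side of \eqref{perturb} becomes
$$
\bE\sup_{a\in V}\sum_i\big[\gamma_i(a_i)-\bE\gamma_i(a_i)\big]\le2\,\bE\sup_{a\in V}\sum_i\delta_i\gamma_i(a_i)\,.
$$
The function $\vf_L$ is $1$-Lipschitz, and it vanishes on $[-2,2]$ if $L\ge2$. Thus $\gamma_i$ is $\ell_i$-Lipschitz with $\ell_i=2\cdot\one_{\{L_i<2\}}$. For any $\ell_i$-Lipschitz functions $\gamma_i$, the contraction principle \cite[proof of Theorem 4.12]{LT} states that
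$$
\bE_\delta\sup_{a\in V}\sum_i\delta_i\gamma_i(a_i)\le\bE_\delta\sup_{a\in V}\sum_i\delta_i\ell_ia_i\,.
$$
We apply it with the $L_i$ fixed. It remains to note that $(\delta_i\ell_i)_i$ has the law of $(2\zeta_i(s))_i$.
\end{proof}

\subsection{The derivative of the semigroup and the loss of entropy}

For $0\le\rho\le1$ let
$$
k_\rho(x,y)=\prod_{i=1}^n\frac{1+\rho x_iy_i}2,\qquad T_\rho f(x)=\sum_yk_\rho(x,y)f(y)\,.
$$
Thus $T_\rho f(x)$ is the value at $\rho x$ of the multilinear extension of $f$. We have $T_\rho T_u=T_{\rho u}$ and
\begin{equation}
\label{R}
R_\rho f(x):=\frac d{d\rho}T_\rho f(x)=\sum_{i=1}^nx_i\,T_\rho\pd_if(x),\qquad f-\bE f=\int_0^1R_\rho f\,d\rho\,.
\end{equation}
Let $\nu=p\,d\mu$ be a probability measure with $p>0$. We write $\bE_\nu$ for its expectation, $H(\nu)=\bE_\nu\log p$ for its relative entropy, and $T_\rho\nu=(T_\rho p)\,d\mu$.

\begin{prop}
\label{step}
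For every such $\nu$, every $f:\Om_2^n\to E$ and $0<\rho<1$,
$$
\bE_\nu\|R_\rho f\|\le\frac{\sigma(f)^2}2+\frac{H(\nu)-H(T_\rho\nu)+4h_f\big(4(1-\rho)\big)}{1-\rho^2}\,.
$$
\end{prop}

\begin{proof}
\emph{Step 1: one bit.} For $t\in\bR$ put $m=\tanh t$ and
$$
A(t)=\frac{t-\rho\operatorname{artanh}(\rho m)}{1-\rho^2},\qquad B(t)=\frac1{2(1-\rho^2)}\log\frac{1-\rho^2m^2}{1-m^2}\,.
$$
The function $A$ is odd, $B$ is even, $A(0)=B(0)=0$, and
$$
A'(t)=\frac1{1-\rho^2m^2}\ge1,\qquad B'(t)=mA'(t)\,.
$$
For $t\ge0$ we have $m\le t\le A(t)$, so $B'\le AA'$. Therefore $B\le A^2/2$ on $\bR$.

For $a\in\bR$ let $\bar a$ be the point of $[-1,1]$ nearest to $a$, and let $t(a)=A^{-1}(\bar a)$. The function $t(\cdot)$ is $1$-Lipschitz and takes values in $[-1,1]$. For $x,y\in\{-1,1\}$ define
$$
\chi(x,y,a)=\log\frac{1+x\tanh t(a)}{1+\rho y\tanh t(a)}\,.
$$
For $|b|<1$ and $x=\pm1$ one has $\log(1+xb)=\frac12\log(1-b^2)+x\operatorname{artanh}b$. Using this in the numerator and in the denominator, we get
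\begin{align}
\sum_{y=\pm1}\frac{1+\rho xy}2\,\chi(x,y,a)&=(1-\rho^2)\big[xA(t(a))-B(t(a))\big]\notag\\
&\ge(1-\rho^2)\Big[x\bar a-\frac{\bar a^2}2\Big]\ge(1-\rho^2)\Big[xa-\frac{a^2}2\Big].\label{bit}
\end{align}
The last inequality holds because $|x-\bar a|\le|x-a|$.

\medskip

\emph{Step 2: summing over the coordinates.} Let $X$ have law $\nu$, and given $X$ let $Y$ have law $k_\rho(X,\cdot)$. Then $Y$ has law $T_\rho\nu$. Choose $\xi(x)$ in the unit ball of $E^*$ with $\langle\xi(x),R_\rho f(x)\rangle=\|R_\rho f(x)\|$, and put $\alpha_i=\langle\xi(X),\pd_if(Y)\rangle$. Since $\sum_i\alpha_i^2\le\sigma(f)^2$, formula \eqref{R} gives
$$
\bE_\nu\|R_\rho f\|=\bE\sum_iX_i\alpha_i\le\frac{\sigma(f)^2}2+\bE\sum_i\Big[X_i\alpha_i-\frac{\alpha_i^2}2\Big].
$$
The variable $\alpha_i$ is a function of $X$ and $(Y_j)_{j\ne i}$. So we may condition on these and apply \eqref{bit} to the average over $Y_i$. This yields
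\begin{equation}
\label{toU}
(1-\rho^2)\Big(\bE_\nu\|R_\rho f\|-\frac{\sigma(f)^2}2\Big)\le\bE\sum_i\chi(X_i,Y_i,\alpha_i)\le\bE\,U_Y(X),
\end{equation}
where
$$
U_y(x):=\sup_{a\in V_y}\sum_i\chi(x_i,y_i,a_i),\qquad V_y:=\big\{(\langle\xi,\pd_if(y)\rangle)_{i=1}^n:\|\xi\|_{E^*}\le1\big\}.
$$

\medskip

\emph{Step 3: conditioning on $Y$.} Given $Y=y$, the probability of $X=x$ is $k_\rho(x,y)p(x)/T_\rho p(y)$. By Jensen's inequality,
\begin{equation}
\label{jensen}
\bE\Big[U_y(X)-\log\frac{p(X)}{T_\rho p(y)}\,\Big|\,Y=y\Big]\le\log\sum_xk_\rho(x,y)e^{U_y(x)}.
\end{equation}
Under the product measure $k_\rho(\cdot,y)$ we can write $x_i=y_i(1-2\eta_i)$, where the $\eta_i\in\{0,1\}$ are independent with mean $\eps=(1-\rho)/2$. As a function of $x_i$, the quantity $e^{\chi(x_i,y_i,a)}$ is proportional to $e^{x_it(a)}$, and it has mean $1$ under this measure. Hence
$$
\chi(x_i,y_i,a)=\eta_i\theta_i(a)-\psi(\theta_i(a)),\qquad\theta_i(a):=-2y_it(a)\,.
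$$
By Proposition \ref{linear}, the right hand side of \eqref{jensen} is at most $4h_f(8\eps)$. Averaging over $y$, we obtain
$$
\bE\,U_Y(X)\le H(\nu)-H(T_\rho\nu)+4h_f\big(4(1-\rho)\big).
$$
Together with \eqref{toU}, this proves the proposition.
\end{proof}

\subsection{Averaging over two times. Proof of Theorem \ref{general}}

By homogeneity we may take $\la=1$. Write $\sigma=\sigma(f)$ and $h=h_f$. Let $\nu$ have density proportional to $e^{\|f-\bE f\|}$. Then
\begin{equation}
\label{gibbs}
\log\bE e^{\|f-\bE f\|}=\bE_\nu\|f-\bE f\|-H(\nu)\,.
\end{equation}
The function $I(r):=H(T_r\nu)$ is smooth on $[0,1]$, with $I(0)=0$ and $I(1)=H(\nu)$. It is nondecreasing by Jensen's inequality.

Let $0<\rho<u<1$. Differentiating $T_\rho=T_uT_{\rho/u}$ in $\rho$ gives $R_\rho=u^{-1}T_uR_{\rho/u}$. The kernel $k_u$ is positive and symmetric, so
$$
\bE_\nu\|R_\rho f\|\le u^{-1}\,\bE_{T_u\nu}\|R_{\rho/u}f\|=u^{-2}\,\bE_{T_u\nu}\|R_{\rho/u}(uf)\|\,.
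$$
We apply Proposition \ref{step} to the measure $T_u\nu$, the function $uf$ and the parameter $\rho/u$. Since $1-\rho/u\le1-\rho$, we get
\begin{equation}
\label{two}
\bE_\nu\|R_\rho f\|\le\frac{\sigma^2}2+\frac{I(u)-I(\rho)+4u\,h\big(4(1-\rho)\big)}{u^2-\rho^2}\,.
\end{equation}

Now consider the weight
$$
w(\rho,u)=\frac1{(1-\rho)^2u^2},\qquad0<\rho<u<1\,.
$$
For all $\rho,r\in(0,1)$ it satisfies
\begin{equation}
\label{w1}
\int_\rho^1(u^2-\rho^2)w(\rho,u)\,du=\frac{(1-\rho)-\rho(1-\rho)}{(1-\rho)^2}=1,
\end{equation}
\begin{equation}
\label{w2}
\int_0^r\!\!\int_r^1w(\rho,u)\,du\,d\rho=\frac r{1-r}\cdot\frac{1-r}r=1\,.
\end{equation}
Writing $I(u)-I(\rho)=\int_\rho^uI'(r)\,dr$ and using \eqref{w2}, we see that
$$
\int_0^1\!\!\int_\rho^1\big(I(u)-I(\rho)\big)w(\rho,u)\,du\,d\rho=\int_0^1I'(r)\,dr=H(\nu)\,.
$$
Average \eqref{two} in $u$ against the probability density in \eqref{w1}, and then integrate in $\rho$. By \eqref{R},
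\begin{equation}
\label{total}
\bE_\nu\|f-\bE f\|\le\frac{\sigma^2}2+H(\nu)+4\int_0^1h\big(4(1-\rho)\big)\frac{\log(1/\rho)}{(1-\rho)^2}\,d\rho\,.
\end{equation}
With $s=1-\rho$ the last fraction equals $\frac1s+\sum_{k\ge2}\frac{s^{k-2}}k$, and the series has integral $1$ over $[0,1]$. So the last term of \eqref{total} is at most
$$
4\int_0^4h(s)\,\frac{ds}s+4h(1)=4\int_0^1h(s)\,\frac{ds}s+4(1+\log4)h(1)\le W(f)\,.
$$
Now \eqref{gibbs} and \eqref{total} give the main inequality. The bound on $W(f)$ follows from $h(s)\le\min(1,ns)P(f)$. Theorem \ref{general} is proved. \qed

\subsection{Spaces of finite cotype $Q$. Proof of Theorem \ref{main}}

We have to show that $h_f(s)$ decays like $Cs^{1/Q}$. Estimates of this kind go back to Maurey and Pisier, see \cite[Proposition 3.2]{P}. However, \eqref{cotype} contains a $Q$-th moment and $P(f)$ a second moment, and Kahane's inequality would cost a factor $\sqrt Q$. We avoid this loss by the usual two-point method of hypercontractivity, cf. \cite{KS}.

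\begin{prop}
\label{hyper}
Let $Q\ge2$ and $0\le s\le2^{-Q}$. In any normed space,
$$
\Big(\bE\Big\|v_0+\sum_{i=1}^n\zeta_i(s)v_i\Big\|^Q\Big)^{1/Q}\le\Big(\bE\Big\|v_0+3\sum_{i=1}^n\delta_iv_i\Big\|^2\Big)^{1/2}.
$$
\end{prop}

\begin{proof}
Let $n=1$. The case $v_0=0$ is clear, so assume $\|v_0\|=1$. Write $\|v_0\pm v_1\|=1+a_\pm$, where we may suppose $a_+\ge a_-$. By convexity $a_++a_-\ge0$, so $|a_-|\le a_+$. Put
$$
b:=\bE\|v_0+\delta_1v_1\|^2-1=a_++a_-+\tfrac12(a_+^2+a_-^2)\ge0\,.
$$
Since $r\mapsto\bE\|v_0+r\delta_1v_1\|^2$ is convex, $\bE\|v_0+3\delta_1v_1\|^2\ge1+3b$. It is thus enough to show that $J:=\bE\|v_0+\zeta_1(s)v_1\|^Q$ satisfies $J^{2/Q}\le1+3b$.

If $a_+\ge1$, then $4\le(1+a_+)^2\le2+2b$. So $b\ge1$, and
$$
J^{2/Q}\le(1+a_+)^2\le2+2b\le1+3b\,.
$$
Let $a_+<1$. By Taylor's formula with integral remainder, the ratio $((1+a)^Q-1-Qa)/a^2$ is nondecreasing on $[-1,1]$, so it is at most $2^Q$ there. Hence
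$$
J\le1+\frac s2\Big[Q(a_++a_-)+2^Q(a_+^2+a_-^2)\Big]\le1+s2^Qb\le1+b,
$$
and $J^{2/Q}\le1+b$.

For general $n$ we use induction. Fix $\zeta_n(s)$ and apply the hypothesis to the first $n-1$ variables. By Minkowski's inequality, as $Q\ge2$, we may then move the $L^Q$ norm in $\zeta_n(s)$ inside the $L^2$ norm in $\delta_1,\dots,\delta_{n-1}$. Finally apply the case $n=1$.
\end{proof}

\begin{prop}
\label{decay}
If $E$ has cotype $Q$ with constant $C$, then
$$
h_f(s)\le\min\big(1,9Cs^{1/Q}\big)P(f),\qquad0<s\le1\,.
$$
\end{prop}

\begin{proof}
For $s>2^{-Q}$ the minimum equals $1$, and there is nothing to prove. Otherwise let $k=\lfloor2^{-Q}/s\rfloor\ge2^{-Q-1}/s$. Give the indices $i$ independent random labels: each of $1,\dots,k$ has probability $s$, and the label $0$ has probability $1-ks$. Fix $x$, and let $S_j$ be the sum of $\delta_iD_if(x)$ over the indices with label $j$.

Each of $S_1,\dots,S_k$ has the law of $\sum_i\zeta_i(s)D_if(x)$. For any fixed signs, $\sum_{j=1}^k\pm S_j$ has the law of $\sum_i\zeta_i(ks)D_if(x)$. By \eqref{cotype} and Proposition \ref{hyper},
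$$
k\,\bE\|S_1\|^Q\le C^Q\,\bE\Big\|\sum_i\zeta_i(ks)D_if(x)\Big\|^Q\le\big(3CP(f)\big)^Q.
$$
So $\bE\|S_1\|\le3\cdot2^{1+1/Q}Cs^{1/Q}P(f)\le9Cs^{1/Q}P(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have
$$
\int_0^1\min\big(1,9Cs^{1/Q}\big)\frac{ds}s=Q\big(1+\log(9C)\big).
$$
Since $10\le5Q$, Proposition \ref{decay} gives
$$
W(f)\le Q\,(9+4\log9+4\log C)P(f)\le18\La P(f)\,.
$$
So \eqref{laplace} follows from Theorem \ref{general}. Markov's inequality with $\la=t/\sigma(f)^2$ gives \eqref{tail}.

Let $P(f)\le1$ and $Z=(\|f-\bE f\|-18\La)_+$. By \eqref{tail}, $\bP\{Z>t\}\le e^{-t^2/2}$. Hence $\bE e^{\kappa Z^2}\le(1-2\kappa)^{-1}$ for $0\le\kappa<1/2$. By the Cauchy--Schwarz inequality,
$$
\|f-\bE f\|^2\le\frac2{1-2\tau}(18\La)^2+\frac2{1+2\tau}Z^2.
$$
Taking $\kappa=2\tau/(1+2\tau)$, we obtain
$$
\log\bE e^{\tau\|f-\bE f\|^2}\le\frac{648\,\tau\La^2}{1-2\tau}+\log\frac{1+2\tau}{1-2\tau}\le\frac{\tau(648\La^2+4)}{1-2\tau}\,.
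$$
As $\La\ge2$, this proves \eqref{square}.
\end{proof}

\begin{rem}
Integrating \eqref{tail} and using $\Gamma(1+p/2)\le(p/2)^{p/2}$ for $p\ge2$, we get, under the assumptions of Theorem \ref{main},
\begin{equation}
\label{moments}
\big(\bE\|f-\bE f\|^p\big)^{1/p}\le18\La P(f)+\sqrt p\,\sigma(f),\qquad p\ge2\,.
\end{equation}
For $P(f)\le1$, the bound in \cite[Theorem 3.7]{BV} is of order $CQ+\sqrt p$.
\end{rem}

\subsection{Sharpness. Proof of Theorem \ref{sharp}}

Talagrand's example \cite[Section 6]{T} consists of the translates of a function with a logarithmic peak. It takes values in $\ell_\infty^{2^n}$, whose cotype constants are too large for our purpose. We choose a peak whose Walsh coefficients have a small sum, and then sample its spectrum at random. This makes the dimension polynomial in $n$. Bourgain \cite{B} thinned a spectrum in a similar way in his lower bound for the $K$-convexity constant.

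\begin{prop}
\label{example}
For every $n\ge2$ there are a subspace $V_\infty$ of $L^\infty(\Om_2^n)$, spanned by at most $n^4$ Walsh functions, and a function $f:\Om_2^n\to V_\infty$ such that $P(f)\le5/2$ and
$$
\|f(x)-\bE f\|_\infty\ge\tfrac12\log n-3,\qquad\forall x\in\Om_2^n\,.
$$
\end{prop}

\begin{proof}
Let $k(z)$ be the number of coordinates of $z\in\Om_2^n$ equal to $-1$. Put
$$
\phi(z)=\int_{1/n}^{1/\sqrt n}(1-s)^{k(z)}\,\frac{ds}s=\int_{1/n}^{1/\sqrt n}\prod_{i=1}^n\Big(1-\frac s2+\frac s2z_i\Big)\frac{ds}s\,.
$$
The Walsh coefficients $\widehat\phi(S)$ are nonnegative, and their sum is $a:=\frac12\log n$. Also
$$
\bE\phi=\int_{1/n}^{1/\sqrt n}\Big(1-\frac s2\Big)^n\frac{ds}s\le n\int_0^\infty e^{-ns/2}\,ds=2\,.
$$
Let $k=k(z)$. Then $D_i\phi(z)=b_k$ if $z_i=1$, and $D_i\phi(z)=-b_{k-1}$ if $z_i=-1$, where
$$
b_j=\frac12\int_{1/n}^{1/\sqrt n}(1-s)^j\,ds\le\min\Big(\frac1{2\sqrt n},\frac1{2(j+1)}\Big).
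$$
Only $k$ of the numbers $D_i\phi(z)$ differ from $b_k$, and $k(b_k+b_{k-1})\le1$ for $k\ge1$. So for all signs $\delta_i$,
\begin{equation}
\label{peak}
\max_z\Big|\sum_i\delta_iD_i\phi(z)\Big|\le\frac1{2\sqrt n}\Big|\sum_i\delta_i\Big|+1\,.
\end{equation}

Choose $N=n^4$ independent random sets $S_j\subset\{1,\dots,n\}$ with law $\widehat\phi(S)/a$, and put
$$
\widetilde\phi(z)=\frac aN\sum_{j=1}^N\prod_{i\in S_j}z_i\,.
$$
For fixed $z$ this is an average of independent variables with values $\pm a$ and mean $\phi(z)$. By Hoeffding's inequality and $\log^2n\le n$,
$$
\bP\big\{|\widetilde\phi(z)-\phi(z)|>1/n\big\}\le2e^{-N/(2a^2n^2)}\le2e^{-2n}.
$$
Since $2^{n+1}e^{-2n}<1$, we can fix the sets so that $\|\widetilde\phi-\phi\|_\infty\le1/n$.

Let $V_\infty$ be the span of the chosen Walsh functions, and define $f(x)(y)=\widetilde\phi(xy)$, with the coordinatewise product. Then $f(x)\in V_\infty$ and $D_if(x)(y)=(D_i\widetilde\phi)(xy)$. Replacing $\phi$ by $\widetilde\phi$ changes the left hand side of \eqref{peak} by at most $1$. Thus $P(f)\le\frac12+2$. Finally, $\bE f$ is the constant function $\bE\widetilde\phi\le3$, while $f(x)(x)=a$.
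\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Take $f=n^{-1/2}\sum_ix_i$, for which $P(f)=1$. By the central limit theorem and Fatou's lemma, $\bE e^{f^2/2}\to\infty$.

\medskip

(b) Our spaces will satisfy the following stronger form of \eqref{cotype}:
\begin{equation}
\label{cotype2}
\Big(\sum_j\|v_j\|^Q\Big)^{1/Q}\le C\Big(\bE\Big\|\sum_j\delta_jv_j\Big\|^2\Big)^{1/2}.
\end{equation}
If $\La<128$, take $E=\bR$ and $f(x)=x_1$. Assume now $\La\ge128$. Put $K=\max(C,e)$ and $n=\lfloor K^{Q/4}\rfloor$. Since $\log K\ge\frac12\log(eC)$, we have $\log n\ge\La/8-1$. Therefore
$$
\tfrac12\log n-3\ge\La/32\,.
$$
Take $V_\infty$ and $f$ from Proposition \ref{example}, with complex scalars. The dimension $d$ of $V_\infty$ satisfies $d\le n^4\le K^Q$. Let $V_2$ be the same vector space with the norm of $L^2(\mu)$. Then $\|v\|_2\le\|v\|_\infty\le\sqrt d\,\|v\|_2$.

Suppose that $C\ge e$, and let $E=V_\infty$. If $\bE\|\sum_j\delta_jv_j\|_\infty^2=1$, then $\max_j\|v_j\|_\infty\le1$. So
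$$
\sum_j\|v_j\|_\infty^Q\le\sum_j\|v_j\|_\infty^2\le d\sum_j\|v_j\|_2^2\le d\le C^Q,
$$
which is \eqref{cotype2}.

Suppose that $C<e$. Then $K=e$ and $Q>64$. Let $E$ be the complex interpolation space $[V_\infty,V_2]_{2/Q}$. For every $k$, the map $g\mapsto(\bE\,\delta_jg(\delta))_{j\le k}$ is a contraction from $L^2(\Om_2^k;V_\infty)$ to $\ell_\infty^k(V_\infty)$, and from $L^2(\Om_2^k;V_2)$ to $\ell_2^k(V_2)$. By interpolation \cite[Theorems 4.1.2 and 5.1.2]{BL}, it is a contraction from $L^2(\Om_2^k;E)$ to $\ell_Q^k(E)$. Taking $g=\sum_j\delta_jv_j$, we get \eqref{cotype2} with constant $1$. Interpolating the identity map gives
$$
\|v\|_E\le\|v\|_\infty\le d^{1/Q}\|v\|_E\le e\|v\|_E\,.
$$

In both cases the $E$-valued function $\frac25f$ has $P(\frac25f)\le1$. Its distance from its mean is everywhere at least $\frac2{5e}\cdot\frac\La{32}\ge\frac\La{250}$.

\medskip

(c) Let $E_1$ and $f_1:\Om_2^n\to E_1$ be the example just constructed, for the parameters $Q$ and $C/2$. As $\log(eC/2)\ge\frac12\log(eC)$, we have $\|f_1-\bE f_1\|\ge\La/500$ everywhere. By Minkowski's inequality, \eqref{cotype2} passes to $\ell_2$-sums with the same constant. The space $E=\ell_2^N(E_1)\oplus_1\bR$ is $\sqrt2$-isomorphic to such a sum, so it has cotype $Q$ with constant $C$.

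For large $N$ put $\sigma_N=(\sigma^2-\frac1{4N})^{1/2}$. For $x^1,\dots,x^N\in\Om_2^n$ and $y\in\Om_2^N$ define
$$
f(x^1,\dots,x^N,y)=\Big(\frac1{2\sqrt N}\big(f_1(x^j)\big)_{j=1}^N,\ \frac{\sigma_N}{\sqrt N}\sum_{j=1}^Ny_j\Big).
$$
Then $P(f)\le\frac12+\sigma_N\le1$. A functional in the unit ball of $E^*$ has the form $((\xi_j)_j,b)$ with $\sum_j\|\xi_j\|^2\le1$ and $|b|\le1$. Since $\sigma(f_1)\le1$, this gives $\sigma(f)^2\le\frac1{4N}+\sigma_N^2=\sigma^2$. Finally,
$$
\log\bE e^{\la\|f-\bE f\|}\ge\frac{\la\La}{1000}+N\log\cosh\frac{\la\sigma_N}{\sqrt N},
$$
and the last term tends to $\sigma^2\la^2/2$ as $N\to\infty$.
\end{proof}

\section{An application to matrices. Comparison with \cite{BV} and \cite{HT}}
\label{matrix}

The cotype constant now enters only through its logarithm, so a crude comparison with a Euclidean norm is already useful. If $E$ is $\sqrt d$-isomorphic to a Hilbert space, we may take $Q=2$ and $C=\sqrt d$, that is,
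$$
\La=2+\log d\,.
$$
By John's theorem this covers every normed space of dimension $d$. Proposition \ref{example} shows that the order $\log d$ cannot be lowered in that class.

The same value of $\La$ works for $d\times d$ matrices with the Schatten norm $S_p$, $2\le p\le\infty$, because $\|\cdot\|_{S_p}\le\|\cdot\|_{S_2}\le\sqrt d\,\|\cdot\|_{S_p}$. For $2<p<\infty$ we also have $S_p=[S_\infty,S_2]_{2/p}$, so the interpolation argument above shows that $S_p$ has cotype $p$ with constant $1$. Thus \eqref{tail} and \eqref{moments} give the following.

\begin{thm}
\label{schatten}
Let $2\le p\le\infty$, and let $f:\Om_2^n\to M_{d\times d}$ be nonconstant. Let $P_p$ and $\sigma_p$ be its strong and weak Lipschitz norms with respect to $S_p$, and put $m_p=18\min(p,2+\log d)\,P_p$. Then for $t\ge0$ and $r\ge2$,
$$
\bP\big\{\|f-\bE f\|_{S_p}\ge m_p+t\big\}\le e^{-t^2/(2\sigma_p^2)},
$$
$$
\big(\bE\|f-\bE f\|_{S_p}^r\big)^{1/r}\le m_p+\sqrt r\,\sigma_p\,.
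$$
\end{thm}

The term $m_p$ has the same order as the low moment bounds in \cite[Section 4]{BV}. The gain lies in the deviations above it, which have the exact Gaussian rate in terms of the weak norm.

\medskip

For Hermitian $f$, the results of Huang and Tropp \cite{HT} give
$$
\bP\{\|f-\bE f\|_{S_\infty}\ge t\}\le2d\,e^{-ct^2/v},\qquad v=\max_x\Big\|\sum_i(D_if(x))^2\Big\|_{S_\infty},
$$
with a universal $c>0$. One always has $\sigma_\infty^2\le v\le P_\infty^2$. Their bound becomes nontrivial at $t$ of order $\sqrt{v\log d}$, which is of smaller order than $m_\infty$, so it is the better one for moderate deviations. It also applies to many Markov semigroups, whereas our proof is specific to the cube. On the other hand, $\sigma_\infty^2$ can be much smaller than $v$. For a symmetric matrix of independent signs, $v=d$ and $\sigma_\infty^2\le2$. In such cases Theorem \ref{schatten} gives the stronger bound for large deviations.

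\begin{thebibliography}{IVHV}

\bibitem[A]{A} {\sc F. Augeri}, {\em A transportation approach to the mean-field approximation}, arXiv:1903.08021 (numbering as in the version of March 2019).

\bibitem[BL]{BL} {\sc J. Bergh, J. L\"ofstr\"om}, {\em Interpolation Spaces. An Introduction}, Springer, 1976.

\bibitem[BV]{BV} {\sc A. Borichev, A. Volberg}, {\em Measure concentration for vector valued functions on Hamming cube}, arXiv:2412.10845.

\bibitem[BLM]{BLM} {\sc S. Boucheron, G. Lugosi, P. Massart}, {\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[B]{B} {\sc J. Bourgain}, {\em On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant}, Math. Nachr. 119 (1984), 41--53.

\bibitem[CE]{CE} {\sc D. Cordero-Erausquin, A. Eskenazis}, {\em Discrete logarithmic Sobolev inequalities in Banach spaces}, J. London Math. Soc. (2) 109 (2024), e12873.

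\bibitem[FL]{FL} {\sc Z. Fang, Q. Liu}, {\em Rademacher and Enflo types in Banach spaces: sharp comparison and orthogonality}, arXiv:2611.24382.

\bibitem[Go]{Go} {\sc M. Gordin}, {\em Vector-valued concentration inequalities on the biased discrete cube}, arXiv:2410.09607.

\bibitem[HJ]{HJ} {\sc T. Hazan, T. Jaakkola}, {\em On the partition function and random maximum a-posteriori perturbations}, arXiv:1206.6410.

\bibitem[HT]{HT} {\sc D. Huang, J. A. Tropp}, {\em Nonlinear matrix concentration via semigroup methods}, Electron. J. Probab. 26 (2021), no. 8, 1--31.

\bibitem[IVHV]{IVHV} {\sc P. Ivanisvili, R. van Handel, A. Volberg}, {\em Rademacher type and Enflo type coincide}, Ann. of Math. (2) 192 (2020), 665--678.

\bibitem[KS]{KS} {\sc S. Kwapie\'n, J. Szulga}, {\em Hypercontraction methods in moment inequalities for series of independent random variables in normed spaces}, Ann. Probab. 19 (1991), 369--379.

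\bibitem[L]{L} {\sc M. Ledoux}, {\em The Concentration of Measure Phenomenon}, Math. Surveys Monogr. 89, Amer. Math. Soc., 2001.

\bibitem[LT]{LT} {\sc M. Ledoux, M. Talagrand}, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem[P]{P} {\sc G. Pisier}, {\em Probabilistic methods in the geometry of Banach spaces}, in: Probability and Analysis (Varenna, 1985), Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem[T]{T} {\sc M. Talagrand}, {\em Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem}, Geom. Funct. Anal. 3 (1993), 295--314.

\bibitem[V]{V} {\sc R. A. Vitale}, {\em The Wills functional and Gaussian processes}, Ann. Probab. 24 (1996), 2172--2178.

\end{thebibliography}

\end{document}
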